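# Polylogarithmic Parallel Time for Linear Feasibility with an Arbitrary Matrix and a Gamma-Type Planted Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the system $Ax=b$, $x\ge0$, where $A$ is an arbitrary real matrix and $b=A\hat x$ is generated from a hidden random point, as in Todd's models. The components of $\hat x$ are independent, with known log-concave densities satisfying a curvature condition. Gamma and chi densities of any fixed shape greater than one qualify; the half-normal density does not. We give a randomized algorithm that finds an exact, strictly positive solution in an expected $O(\ln^{15}n)$ iterations, uniformly in $A$. An iteration solves one system of normal equations for $n\,\mathrm{polylog}(n)$ right-hand sides. The expected parallel time is therefore polylogarithmic, in real arithmetic with unit-cost evaluation of certain one-dimensional integrals.

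**Keywords:** Linear Feasibility, Average-Case Complexity, Parallel Algorithms, Langevin Dynamics.

**Running Title:** Planted Linear Feasibility in Parallel

## 1. Introduction

Todd (1991) proposed generating random linear programs by choosing a matrix $A$ and nonnegative vectors $\hat x,\hat s$, and setting $b=A\hat x$, $c=A^\top\hat y+\hat s$. Ye (1994) analyzed interior point methods on such problems. Anstreicher, Ji, Potra, and Ye (1999) insisted that the algorithm start with no feasible point and no knowledge of the planted solution. They proved an expected $O(n\ln n)$ iteration bound for an infeasible-interior-point method, and reported $O(\sqrt n\ln n)$ for a self-dual method. The factor $\sqrt n$ persists in the smoothed analysis of Dunagan, Spielman, and Teng (2011). These results differ from computational experience in two ways. The bounds grow like a power of $n$, and the matrix must be Gaussian or randomly perturbed, whereas matrices in applications are highly structured.

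For a general matrix, even feasibility is P-complete (Dobkin, Lipton, and Reiss 1979), so polylogarithmic parallel time is not expected for all right-hand sides. Lee and Sidford (2014) need about $\sqrt{\operatorname{rank}A}$ linear solves per digit. Reweighted least squares solves $\ell_\infty$ problems to fixed accuracy with about $n^{1/3}$ solves (Chin et al. 2013). Polylogarithmic bounds are known for approximate solutions when the data are nonnegative (Young 2001), and Abdalla, Vershynin, and Zou (2026) correct nearly feasible points under a condition on $A$ that many random matrices satisfy. Jiang, Kyng, and Zöcklein (2026) solve any linear program to high accuracy with logarithmically many matrix inversions, but between inversions they take polynomially many sequential coordinate steps.

We show that for the feasibility problem, randomness in $\hat x$ alone removes every power of $n$. Let $A$ be any matrix. Let the $\hat x_j$ be independent, with known densities satisfying condition (2.1) below for a fixed $\delta$; gamma and chi densities of shape greater than one are examples. Then an exact, strictly positive solution of $Ax=b$ can be found in an expected $O(\ln^{15}n)$ iterations. Each iteration is one solve with a matrix $AD^2A^\top$, $D$ diagonal, for nearly linearly many right-hand sides, together with prefix sums and componentwise operations. No condition number or bit size appears. We know of no earlier $n^{o(1)}$ bound on the parallel time for this problem that holds for all matrices.

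The algorithm does not follow the central path. It adds Gaussian noise to the hidden point, which can be done through $b$, and samples the conditional distribution of the noisy point. A density that vanishes at zero acts on this distribution like a logarithmic barrier, giving curvature of order $1/x_j^2$. Noise of size $\sigma_j$ caps the curvature at $1/\sigma_j^2$. If no $\sigma_j$ is much smaller than the conditional mean of $\hat x_j$, the distribution is therefore well conditioned, whatever $A$ may be.

Two difficulties remain. First, the conditional means are unknown and may range over a power of $n$, so the noise levels must be chosen adaptively. Anstreicher et al. describe how careless conditioning invalidated several early analyses of Todd's models, and here we must know the conditional law exactly after every adaptive choice. Second, lowering one noise level might shrink other means and start a long cascade. We exclude this by proving that noise well below the means has little influence on any of them, with no loss in the dimension.

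Several ingredients come from earlier work. Xun, Gupta, and Price (2025) sample posteriors in polynomial time by annealing artificial measurement noise, with a single prescribed noise level at each step. The martingale of conditional means is that of stochastic localization (Eldan 2013; El Alaoui and Montanari 2022). That a posterior sample is distributed like the planted point is the Nishimori identity (see Zdeborová and Krzakala 2016). Parallel simulation of Langevin dynamics by Picard iteration is due to Shen and Lee (2019) and Anari, Chewi, and Vuong (2024). Bertsimas and Vempala (2004) used sampling for convex feasibility. Our contributions are the componentwise adaptive noise, the estimates of Section 5, and the resulting theorem.

The result has two main limitations. It does not cover the half-normal components used by Anstreicher et al., which are the boundary case of shape one. It also does not minimize a general objective. Section 6 states what does follow for Todd's linear programs.

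## 2. The Algorithm

Let $A$ be $m\times n$ with independent rows, $1\le m<n$. Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.

For $0<\delta\le1$, call a density $f=e^{-\phi}$ on $(0,\infty)$ *$\delta$-regular* if it has mean one, $\phi$ is twice continuously differentiable, and

$$\delta u^{-2}\le\phi''(u)\le\delta^{-1}(1+u^{-2}),\qquad u>0. \tag{2.1}$$

Scaled to mean one, the gamma and chi densities of shape $a>1$ have $\phi''=(a-1)u^{-2}+c$ with $0\le c\le a$. They are thus $\delta$-regular with $\delta=\min\{a-1,1/a\}$. Other known means can be absorbed by scaling the columns of $A$.

The algorithm is given $A$, $b$, and $\delta$-regular densities $f_1,\dots,f_n$. For a noise level $0<\sigma_j\le1$ and $z\in\mathbf R$, define

$$U_j(z)=-\ln\int_0^\infty f_j(u)e^{-(u-z)^2/2\sigma_j^2}\,du,\qquad 
\eta_j(z)=e^{U_j(z)}\int_0^\infty uf_j(u)e^{-(u-z)^2/2\sigma_j^2}\,du .$$

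We suppress the dependence on $\sigma_j$. The following is proved in the Appendix.

**Proposition 2.1.** We have $\sigma_j^2U_j'(z)=z-\eta_j(z)$, $\;0<\eta_j'<1$, and

$$\frac{\delta}{\eta_j^2+2\sigma_j^2}\le U_j''\le\frac1\delta+\frac{2}{\delta\sigma_j\eta_j}. \tag{2.2}$$

Fix an accuracy $0<\epsilon\le1/2$ and an integer $\ell\ge\ell_0=\lceil C_0\ln(n/\epsilon\delta)\rceil$, where $C_0\ge500$ is a sufficiently large absolute constant. The parameters, which we have not tried to optimize, are

$$\begin{gathered}
h=\frac1{32\ell},\quad r_k=(1+h)^{-k/2},\quad K=200\ell^2,\quad \gamma=\frac{\epsilon^2\delta^2}{\ell^3},\quad \kappa=\frac{\gamma}{16\ell},\quad R=\frac{4\ell}{\kappa},\quad \Lambda=2\ell R,\\
\lambda=\frac{\delta}{\Lambda^2+2},\quad \theta=\frac{\lambda^2}{256\ell n},\quad T=\Big\lceil\frac{\ell}{\lambda\theta}\Big\rceil,\quad J=\Big\lceil\frac{15\ell}{\lambda}\Big\rceil,\quad M=\Big\lceil\frac{70\ell}{\epsilon^2}\Big\rceil .
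\end{gathered}$$

A probability is *negligible* if it is at most $(n\ell/\epsilon\delta)^Ce^{-\ell}$ for an absolute constant $C$. We take $C_0$ so large that $(n\ell/\epsilon\delta)^C\le e^{\ell/2}$ for the finitely many values of $C$ that arise.

The algorithm alternates two operations. A *stage* receives noise levels $0<\sigma\le\mathbf 1$ and a right-hand side $\beta$. Put

$$D=\operatorname{diag}(\sigma),\qquad P=I-DA^\top(AD^2A^\top)^{-1}AD,\qquad \zeta_0=DA^\top(AD^2A^\top)^{-1}\beta,$$

and let $\psi$ act componentwise by

$$\psi_j(t)=t-\nu_j(t)+\lambda\max\{\nu_j(t)-\Lambda,0\},\qquad \nu_j(t)=\eta_j(\sigma_jt)/\sigma_j .$$

Draw independent standard normal vectors $g_0,\dots,g_{T-1}$. Starting from $\zeta_i^{(0)}=\zeta_0$, compute for $p=0,\dots,J-1$

$$\zeta_i^{(p+1)}=\zeta_0+P\sum_{l<i}\Big(\sqrt{2\theta}\,g_l-\theta\psi(\zeta_l^{(p)})\Big),\qquad i=0,\dots,T. \tag{2.3}$$

The stage runs $M$ independent copies of this computation simultaneously, and returns the average $\bar z$ of the vectors $D\zeta_T^{(J)}$. Note that $A\bar z=\beta$.

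A *reduction* from level $\sigma$ to level $\sigma'\le\sigma$ replaces a noise vector $w$ by

$$w_j'=\rho_j^2w_j+\sigma_j'\sqrt{1-\rho_j^2}\;\xi_j,\qquad \rho_j=\sigma_j'/\sigma_j, \tag{2.4}$$

where the $\xi_j$ are fresh standard normal variables. This is the law of a Brownian motion at time $\sigma_j'^2$, given that it equals $w_j$ at time $\sigma_j^2$. Two successive reductions therefore have the same law as one direct reduction.

**Algorithm.** Set $\sigma^0=\mathbf 1$ and draw a standard normal vector $w^0$. For $k=0,\dots,K$:

1. Run a stage on $\sigma^k$ and $\beta^k=b+Aw^k$, obtaining $\bar z^k$.
2. If $k<K$, set
$$\sigma_j^{k+1}=\min\{\sigma_j^k,\tau_j^k\},\qquad \tau_j^k=\max\{r_{k+1},\kappa\bar z_j^k\}, \tag{2.5}$$
and obtain $w^{k+1}$ from $w^k$ by a reduction to level $\sigma^{k+1}$.

Output $x^{\rm out}=\bar z^K-w^K$.

We always have $\sigma^k\ge r_k\mathbf 1$ and $Ax^{\rm out}=b$, so only positivity is in question.

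An *iteration* is the computation of $\zeta_0$, or one sweep (2.3) for all copies. It needs a solve with $AD^2A^\top$ for at most $MT=n(\ell/\epsilon\delta)^{O(1)}$ right-hand sides. The number of iterations is

$$(K+1)(J+1)=O(\ell^{15}\epsilon^{-4}\delta^{-5}). \tag{2.6}$$

For parallel time we use real arithmetic, in which comparisons, square roots, normal variates, and evaluations of $\eta_j$ have unit cost. Matrix inversion takes parallel time $O(\ln^2n)$ (Csanky 1976). An iteration thus takes parallel time $O(\ell^2)$, with a number of processors polynomial in $n\ell/\epsilon\delta$.

## 3. Accuracy of a Stage

In this section $\sigma$ and $\beta$ are fixed. Let $Q_{\sigma,\beta}$ be the distribution on $\{(x,w)\mid x>0,\ A(x+w)=\beta\}$ with density proportional to

$$\prod_jf_j(x_j)\,e^{-w_j^2/2\sigma_j^2}. \tag{3.1}$$

Write $\mu=\mu(\sigma,\beta)$ for the mean of $x$. We use two marginals. If $Ay=\beta$, then $x$ has density proportional to

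$$\prod_jf_j(x_j)\cdot\exp\big(-\tfrac12(x-y)^\top H(x-y)\big),\qquad H=A^\top(AD^2A^\top)^{-1}A. \tag{3.2}$$

The sum $z=x+w$ has density proportional to

$$\exp\Big(-\sum_jU_j(z_j)\Big)\ \text{ on }y+\ker A,\qquad\text{and}\qquad E[x_j\mid z]=\eta_j(z_j). \tag{3.3}$$

By (2.1), $u^{-\delta}f_j(u)$ is log-concave. Proposition A.1(a), applied to (3.2), shows that the density of $x_j$ is also $u^\delta$ times a log-concave function. Hence *Lemma A.2 applies to each $x_j$ under $Q_{\sigma,\beta}$*.

Let $q(\sigma,\beta)$ be the probability under $Q_{\sigma,\beta}$ that $|w_j|>\ell^2\sigma_j$ for some $j$. The next lemma combines the usual coupling analysis of Langevin dynamics (see Durmus and Moulines 2019) with Picard iteration.

**Lemma 3.1.** Suppose $\mu\le R\sigma$. One copy of (2.3) can be coupled with a sample $(x,w)$ from $Q_{\sigma,\beta}$ so that
$$\|\zeta_T^{(J)}-D^{-1}(x+w)\|\le1,$$
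except with probability $q(\sigma,\beta)$ plus a negligible amount.

*Proof:* By Proposition 2.1, $0<\nu_j'<1$ and $1-\nu_j'\ge\delta/(\nu_j^2+2)$. Considering $\nu_j\le\Lambda$ and $\nu_j>\Lambda$ separately, we see that all slopes of $\psi_j$ lie in $[\lambda,1]$.

The vector $\zeta^*=D^{-1}(x+w)$ has density proportional to $\exp(-\sum_jU_j(\sigma_j\zeta_j))$ on $\mathcal A=\{\zeta\mid AD\zeta=\beta\}$. Define

$$\Psi(\zeta)=\sum_jU_j(\sigma_j\zeta_j)+\lambda\sum_j\int_{-\infty}^{\zeta_j}\max\{\nu_j(t)-\Lambda,0\}\,dt,$$

so that $\nabla\Psi=\psi$. Let $\pi$ have density proportional to $e^{-\Psi}$ on $\mathcal A$. By (3.3) and Lemma A.2(b), with probability at least $1-2ne^{-\ell}$ we have $\nu_j(\zeta_j^*)\le2\ell\mu_j/\sigma_j\le\Lambda$ for all $j$. The second sum in $\Psi$ is nonnegative, and vanishes on this event because $\nu_j$ is increasing. So $\pi$ dominates the law of $\zeta^*$ there, and we may take $Z_0\sim\pi$ equal to $\zeta^*$ except with probability $2ne^{-\ell}$.

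Outside an event of the allowed probability we also have $x_j\le\Lambda\sigma_j$ and $|w_j|\le\ell^2\sigma_j$ for all $j$. Since $\zeta_0$ is the point of least norm in $\mathcal A$,

$$\|Z_0-\zeta_0\|\le\|\zeta^*\|\le2\Lambda\sqrt n. \tag{3.4}$$

Let $W$ be an independent Brownian motion with $W_{(i+1)\theta}-W_{i\theta}=\sqrt\theta g_i$. The diffusion $dZ=-P\psi(Z)\,dt+\sqrt2P\,dW$ has stationary law $\pi$. For $v\in\ker(AD)$ we have $\Psi(\zeta-v)\le\Psi(\zeta)-v^\top\psi(\zeta)+\|v\|^2/2$. Exponentiating and integrating over $\mathcal A$ gives the known bound $E_\pi\exp(v^\top\psi)\le\exp(\|v\|^2/2)$.

Taking $v$ proportional to columns of $P$, and using Proposition A.1(e) for $W$, we find that except with negligible probability

$$\|P\psi(Z_{i\theta})\|_\infty\le\sqrt{2\ell},\qquad \|W_t-W_{i\theta}\|_\infty\le\sqrt{2\theta\ell}$$

for all $i<T$ and $i\theta\le t\le(i+1)\theta$. Let $\Delta$ be the supremum of $\|Z_t-Z_{i\theta}\|$ over these $i$ and $t$. Then $\Delta\le\theta(\sqrt{2\ell n}+\Delta)+2\sqrt{\theta\ell n}$, so $\Delta\le4\sqrt{\theta\ell n}=\lambda/4$.

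The fixed point of (2.3) is the Euler sequence $Y_0=\zeta_0$, $Y_{i+1}=Y_i-\theta P\psi(Y_i)+\sqrt{2\theta}Pg_i$. On $\mathcal A$, the map $\zeta\mapsto\zeta-\theta P\psi(\zeta)$ contracts distances by the factor $1-\theta\lambda$. Hence $d_i=\|Y_i-Z_{i\theta}\|$ satisfies $d_{i+1}\le(1-\theta\lambda)d_i+\theta\Delta$, and so

$$d_i\le e^{-i\theta\lambda}d_0+1/4 .$$

With (3.4), this gives $d_T\le1/2$ and $\max_i\|Y_i-\zeta_0\|\le2d_0+1/4+T\Delta\le e^\ell/2$.

Finally, since $\psi$ is 1-Lipschitz, induction on $p$ in (2.3) gives

$$\|\zeta_i^{(p)}-Y_i\|\le\frac{(i\theta)^p}{p!}\max_l\|Y_l-\zeta_0\| .$$

As $T\theta\le2\ell/\lambda$, we have $J\ge e^2T\theta$, and $(T\theta)^J/J!\le e^{-J}\le e^{-\ell}$. So $\|\zeta_T^{(J)}-Z_{T\theta}\|\le1$.

The vector $Z_{T\theta}$ again has law $\pi$. We couple it, as we did $Z_0$, to a new sample $(x,w)$ from $Q_{\sigma,\beta}$, so that $Z_{T\theta}=D^{-1}(x+w)$ except with probability $2ne^{-\ell}$. This new sample is the one in the statement. $\square$

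**Theorem 3.2.** Suppose $\mu\le R\sigma$. Except with probability $Mq(\sigma,\beta)$ plus a negligible amount, the stage returns $\bar z$ with

$$|\bar z_j-\mu_j|\le\epsilon\mu_j/4+2\ell^2\sigma_j\qquad\text{for all }j. \tag{3.5}$$

*Proof:* Apply Lemma 3.1 independently to the $M$ copies. The only use of $q$ in its proof was to bound the initial distance (3.4). For the present purpose we obtain that bound without $q$, as follows. We may assume $q\le1/2$, since otherwise $Mq\ge1$ and there is nothing to prove. Then $\|\zeta^*\|\le2\Lambda\sqrt n$ with probability at least $1/3$, so $\pi$ gives mass at least $1/4$ to the ball of radius $2\Lambda\sqrt n$ about $\zeta_0$. By Proposition A.1(f), $d_0\le2\Lambda\sqrt n+3\sqrt{\ell/\lambda}$ except with probability $2e^{-\ell}$. This polynomial bound serves equally well in place of (3.4).

Thus, except with negligible probability, each copy is within $\sigma_j$ in component $j$ of $x_j+w_j$, for $M$ independent samples $(x,w)$. Except with probability $Mq$, all of these samples have $|w_j|\le\ell^2\sigma_j$ for all $j$. By Proposition A.1(c,d), the average of their $x_j$ is within $\epsilon\mu_j/4$ of $\mu_j$, except with probability $2\exp(-M\epsilon^2/68)\le2e^{-\ell}$. $\square$

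## 4. Random Linear Systems

We now make the right-hand side random.

**Planted Model:** The matrix $A$ is fixed and arbitrary. The components $\hat x_j$ are independent, with the $\delta$-regular densities $f_j$, and $b=A\hat x$.

This is the primal half of Model 1 of Todd (1991), with no randomness in the matrix. The vector $x^*=E[\hat x\mid b]$ is a strictly positive solution, and it is the one that the algorithm approximates.

Call $(\mathcal F,\sigma,w)$ a *state* if the following hold:

- The $\sigma$-field $\mathcal F$ and the vector $w$ are determined by $b$ and by random numbers independent of $\hat x$.
- The vectors $0<\sigma\le\mathbf 1$ and $\beta=b+Aw$ are $\mathcal F$-measurable.
- Given $\mathcal F$, the pair $(\hat x,w)$ has law $Q_{\sigma,\beta}$.

The *mean* of the state is $\mu(\sigma,\beta)=E[\hat x\mid\mathcal F]$. Adjoining fresh random numbers to $\mathcal F$ gives a state with the same mean.

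**Lemma 4.1.** Let $(\mathcal F,\sigma,w)$ be a state, and let $0<\sigma'\le\sigma$ be $\mathcal F$-measurable. Obtain $w'$ by (2.4), and let $\mathcal F'$ be generated by $\mathcal F$ and $w-w'$. Then $(\mathcal F',\sigma',w')$ is a state.

*Proof:* Condition on $\mathcal F$ and put $v=w-w'$. If $\sigma_j'=\sigma_j$, then $v_j=0$. For the other $j$, the $N(0,\sigma_j^2)$ density of $w_j$ times the transition density (2.4) equals the $N(0,\sigma_j'^2)$ density of $w_j'$ times the $N(0,\sigma_j^2-\sigma_j'^2)$ density of $v_j$. So on the affine set $A(x+w'+v)=\beta$, the density of $(\hat x,w',v)$ is a function of $v$ times (3.1), written for $(x,w')$ and $\sigma'$. Fixing $v$ leaves the law $Q_{\sigma',\beta-Av}$, and $\beta-Av=b+Aw'$. $\square$

Let $\mathcal F_0$ be generated by $\beta^0$. Then $(\mathcal F_0,\sigma^0,w^0)$ is a state. Although the algorithm stores $b$ and $w^k$, it computes $\sigma^{k+1}$ only from $\sigma^k$, $\beta^k$, and fresh random numbers. Lemma 4.1 therefore gives states $(\mathcal F_k,\sigma^k,w^k)$ with increasing $\mathcal F_k$. This holds whether or not the stages are accurate, so we never condition on their success. Write $\mu^k=E[\hat x\mid\mathcal F_k]$.

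**Lemma 4.2.** Except with negligible probability, for all $j$ and all $0\le i\le k\le K$,

$$e^{-\ell}\le\mu_j^k\le2\ell,\qquad \mu_j^k\le2\ell\mu_j^i,\qquad |w_j^k|\le\ell^2\sigma_j^k .$$

Moreover, $E[q(\sigma^k,\beta^k)]$ is negligible, uniformly in $k$.

*Proof:* The two upper bounds on $\mu_j^k$ follow from Lemma A.2(b), applied unconditionally and conditionally on $\mathcal F_i$. By Jensen's inequality and Lemma A.2(c), $E[1/\mu_j^k]\le E[1/\hat x_j]\le2/\delta$. Markov's inequality then gives the lower bound.

By (2.4) and the Cauchy–Schwarz inequality, $(w_j'/\sigma_j')^2\le(w_j/\sigma_j)^2+\xi_j^2$. So $(w_j^k/\sigma_j^k)^2$ is at most a sum of $K+1$ squared standard normal variables. Except with negligible probability each is at most $2\ell$, and $2\ell(K+1)\le\ell^4$. Finally, by the definition of a state, $E[q(\sigma^k,\beta^k)]$ is the probability that $|w_j^k|>\ell^2\sigma_j^k$ for some $j$. $\square$

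## 5. Probabilistic Analysis

We must show that the noise stays large enough for Theorem 3.2 to apply, and yet becomes small relative to every mean within $K$ stages. The first step is to bound the sensitivity of the means. Regard $\mu(\sigma,Ay)$ as a function of $y\in\mathbf R^n$, and write $\partial_i=\partial/\partial y_i$. By (3.2) this function is smooth in $(\sigma,y)$.

**Lemma 5.1.** For every $j$ and every vector $a\ge0$,

$$\sum_i\sigma_i^2(\partial_i\mu_j)^2\le\mu_j^2, \tag{5.1}$$

$$\sum_ia_i(\partial_i\mu_j)^2\le2a_j+2\mu_j^2\max_i\;a_i\Big(\frac1\delta+\frac{4}{\delta^2\sigma_i\mu_i}\Big). \tag{5.2}$$

*Proof:* Expectations are taken under $Q_{\sigma,Ay}$. The densities involved decay exponentially, and $U_j'$ and $\eta_j$ are Lipschitz, so we may differentiate under the integrals.

Let $\Gamma$ be the covariance matrix of $x$. From (3.2), $\partial_i\mu_j=(H\Gamma)_{ij}$. Since $HD^2H=H$, the left side of (5.1) is $(\Gamma H\Gamma)_{jj}$. The potential in (3.2) has Hessian $\succ H$, so Proposition A.1(b) gives $H^{1/2}\Gamma H^{1/2}\preceq I$. Hence $\Gamma H\Gamma\preceq\Gamma$. Also $\Gamma_{jj}\le\mu_j^2$ by Lemma A.2(a), which proves (5.1).

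For (5.2), write $z=y+v$ with $v\in\ker A$ in (3.3), and differentiate $\mu_j=E[\eta_j(z_j)]$:

$$\partial_i\mu_j=1_{\{i=j\}}E[\eta_j'(z_j)]-\operatorname{Cov}\big(\eta_j(z_j),U_i'(z_i)\big).$$

The first term lies in $[0,1]$. For any unit vector $p$, Proposition A.1(b) gives

$$\operatorname{Var}\Big(\sum_ip_i\sqrt{a_i}\,U_i'(z_i)\Big)\le\sum_ip_i^2a_iE[U_i'']\le\max_ia_iE[U_i''] .$$

Since $\operatorname{Var}(\eta_j(z_j))\le\Gamma_{jj}\le\mu_j^2$, the Cauchy–Schwarz inequality and maximization over $p$ yield

$$\sum_ia_i\operatorname{Cov}(\eta_j,U_i')^2\le\mu_j^2\max_ia_iE[U_i''] .$$

By Jensen's inequality and Lemma A.2(c), $E[1/\eta_i(z_i)]\le E[1/x_i]\le2/(\delta\mu_i)$. Inserting this in (2.2) gives (5.2). $\square$

In the next lemma, a state with mean $\mu$ is reduced to an $\mathcal F$-measurable level $\sigma'$, which is either positive or identically zero. If $\sigma'>0$, let $\mu'$ be the new mean. If $\sigma'=0$, let $\mu'=x^*$. Put $a_j=\sigma_j^2-\sigma_j'^2$.

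**Lemma 5.2.** Conditionally on $\mathcal F$, each of the following implications holds with probability at least $1-2ne^{-\ell}$.

(a) If $a_j\le h\sigma_j'^2$ for all $j$, then $|\mu_j'-\mu_j|\le\mu_j/2$ for all $j$.

(b) If $a_j\le\gamma^2\mu_j^2$ and $\mu_j\le2\ell$ for all $j$, then $|\mu_j'-\mu_j|\le\epsilon\mu_j/4$ for all $j$.

*Proof:* We perform the reduction continuously. For $0\le t\le1$ put $\sigma_j(t)^2=\sigma_j^2-ta_j$. Let $w_j(t)$ be the value at time $\sigma_j(t)^2$ of a Brownian motion pinned to $w_j$ at time $\sigma_j^2$, independently for each $j$. Let $\mathcal G_t$ be generated by $\mathcal F$ and the vectors $w-w(s)$, $s\le t$. Applying Lemma 4.1 along arbitrary finite partitions of $[0,t]$ shows that for $t<1$

$$\mu(t):=\mu\big(\sigma(t),A(\hat x+w(t))\big)=E[\hat x\mid\mathcal G_t].$$

So $\mu(t)$ is a continuous martingale, and it converges to $E[\hat x\mid\mathcal G_1]$ as $t\to1$. This limit is $\mu'$. For $\sigma'>0$ that follows by continuity. For $\sigma'=0$ it follows because $\mathcal G_1$ determines $b$, and is itself determined by $b$ and independent random numbers.

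In the larger filtration that also knows $\hat x$ and $w$, the processes $w_i(t)$ are independent Brownian bridges with quadratic variations $a_it$. Quadratic variation does not depend on the filtration. By Itô's formula, that of $\mu_j(t)$ therefore grows at rate $\sum_ia_i(\partial_i\mu_j)^2$, evaluated at time $t$.

Stop when some $|\mu_i(t)-\mu_i|$ first reaches the claimed bound. Until then, $\mu/2\le\mu(t)\le2\mu$.

In case (a), $a_i\le h\sigma_i(t)^2$, so (5.1) bounds the stopped quadratic variation by $4h\mu_j^2$. By Proposition A.1(e), component $j$ causes the stop with probability at most $2\exp(-1/(32h))=2e^{-\ell}$.

In case (b), $\sigma_i(t)^2\ge(1-t)a_i$, so $a_i/\sigma_i(t)\le\gamma\mu_i/\sqrt{1-t}$. By (5.2), the rate is at most

$$\mu_j^2\Big(2\gamma^2+\frac{32\ell^2\gamma^2}{\delta}+\frac{64\gamma}{\delta^2\sqrt{1-t}}\Big).$$

Its integral over $[0,1]$ is at most $162\gamma\mu_j^2/\delta^2=162\epsilon^2\mu_j^2/\ell^3$. So component $j$ causes the stop with probability at most $2\exp(-\ell^3/5184)\le2e^{-\ell}$. $\square$

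A step (2.5) need not satisfy either hypothesis of Lemma 5.2. We handle it by comparison with a uniform noise level.

**Lemma 5.3.** Let $r>0$ and $r'=r/\sqrt{1+h}$. Reduce a state with $\sigma\ge r\mathbf 1$ and mean $\mu$ to any $\mathcal F$-measurable level $\sigma'\ge r'\mathbf 1$, with new mean $\mu'$. Consider the event that $\mu\le2\ell\mathbf 1$ and that each $j$ has $\sigma_j=r$ or $\sigma_j\le\gamma\mu_j$. On this event, $\mu'\ge\mu/(8\ell)$ with conditional probability at least $1-6ne^{-\ell}$.

*Proof:* For the analysis only, reduce once more, from $\sigma'$ to $r'\mathbf 1$, and call the resulting mean $\mu''$. By Lemma A.2(b), $\mu''\le2\ell\mu'$ except with probability $2ne^{-\ell}$.

Given $\mathcal F$, the law of $\mu''$ does not depend on the intermediate level. We may therefore compute it along the route $\sigma\to r\mathbf 1\to r'\mathbf 1$. Lemma 5.2(b) applies to the first step and Lemma 5.2(a) to the second. Hence $\mu''\ge\mu/4$ except with probability $4ne^{-\ell}$. $\square$

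**Lemma 5.4.** Except with negligible probability, (3.5) holds at every stage, and for all $j$ and all $k\le K$,

$$\mu_j^k\le R\sigma_j^k, \tag{5.3}$$

$$\sigma_j^k=r_k\quad\text{or}\quad\sigma_j^k\le\gamma\mu_j^k. \tag{5.4}$$

*Proof:* Let $G_k\in\mathcal F_k$ be the event that (5.3), (5.4), and $\mu^k\le2\ell\mathbf 1$ hold at index $k$. Discard the following events:

- the exceptional event of Lemma 4.2;
- for each $k$, the event that $G_k$ occurs and (3.5) fails at stage $k$;
- for each $k<K$, the event that $G_k$ occurs and $\mu^{k+1}\ge\mu^k/(8\ell)$ fails.

By Theorem 3.2 and Lemmas 4.2 and 5.3, their total probability is negligible. On what remains we prove $G_k$ by induction. The event $G_0$ holds because $\sigma^0=r_0\mathbf 1=\mathbf 1$ and $2\ell\le R$.

Assume $G_0,\dots,G_k$, and fix $j$. We claim that (5.4) holds at $k+1$, and that

$$\tau_j^k\ge\kappa\mu_j^k/2. \tag{5.5}$$

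Suppose first that $\mu_j^k\ge8\ell^2\sigma_j^k$. Then (3.5) gives $\mu_j^k/2\le\bar z_j^k\le2\mu_j^k$, which implies (5.5). If $\sigma_j^{k+1}>r_{k+1}$, then (2.5) gives

$$\sigma_j^{k+1}\le\kappa\bar z_j^k\le2\kappa\mu_j^k\le16\ell\kappa\mu_j^{k+1}=\gamma\mu_j^{k+1}.$$

Suppose instead that $\mu_j^k<8\ell^2\sigma_j^k$. Since $8\ell^2\gamma<1$, (5.4) forces $\sigma_j^k=r_k$. Now (3.5) gives $\kappa\bar z_j^k\le11\kappa\ell^2r_k<r_{k+1}$. Hence $\sigma_j^{k+1}=\tau_j^k=r_{k+1}$. Also $r_{k+1}\ge r_k/2\ge\mu_j^k/(16\ell^2)$, which implies (5.5). This proves the claim.

The inequality (5.5) holds at all earlier indices for the same reason. Using Lemma 4.2, we obtain

$$\sigma_j^{k+1}=\min\{1,\tau_j^0,\dots,\tau_j^k\}\ge\frac\kappa2\min\{1,\mu_j^0,\dots,\mu_j^k\}\ge\frac{\kappa}{4\ell}\,\mu_j^{k+1}.$$

This is (5.3) at $k+1$. $\square$

We can now prove the main results.

**Theorem 5.5.** In the Planted Model, let $0<\epsilon\le1/2$ and $\ell\ge\ell_0$. For every matrix $A$, the algorithm uses $O(\ell^{15}\epsilon^{-4}\delta^{-5})$ iterations and returns $x^{\rm out}$ with $Ax^{\rm out}=b$. With probability at least $1-e^{-\ell/2}$, over $\hat x$ and the algorithm's random numbers,

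$$(1-\epsilon)\,E[\hat x\mid b]\le x^{\rm out}\le(1+\epsilon)\,E[\hat x\mid b].$$

In particular, $x^{\rm out}$ is then strictly positive.

*Proof:* The iteration count is (2.6). Discard the exceptional events of Lemmas 4.2 and 5.4. Since $\ln(1+h)\ge1/(33\ell)$, we have $r_K\le e^{-3\ell}\le\gamma\mu_j^K$. So both alternatives in (5.4) give $\sigma^K\le\gamma\mu^K$.

Lemma 5.2(b), with $\sigma'=0$, now gives $|x_j^*-\mu_j^K|\le\epsilon\mu_j^K/4$ for all $j$, except with negligible probability. By (3.5) and Lemma 4.2,

$$|x_j^{\rm out}-\mu_j^K|\le(\epsilon/4+3\ell^2\gamma)\,\mu_j^K\le\epsilon\mu_j^K/2 .$$

Hence $|x_j^{\rm out}-x_j^*|\le\frac34\epsilon\mu_j^K\le\epsilon x_j^*$, where the last step uses $x_j^*\ge\frac78\mu_j^K$. $\square$

Since positivity can be checked, we may run the algorithm with $\epsilon=1/2$ and $\ell=\ell_0,2\ell_0,4\ell_0,\dots$ until the output is positive.

**Theorem 5.6.** In the Planted Model, for every matrix $A$, this procedure terminates with probability one at an exact solution of $Ax=b$, $x>0$. The expected number of iterations is $O(\delta^{-5}\ln^{15}(n/\delta))$. In the arithmetic model of Section 2, the expected parallel time is $(\delta^{-1}\ln n)^{O(1)}$ and the expected work is polynomial in $n/\delta$.

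*Proof:* The run with $\ell=2^{i+1}\ell_0$ is needed only if the run with $\ell=2^i\ell_0$ fails. By Theorem 5.5 that has probability at most $\exp(-2^{i-1}\ell_0)$. The costs of successive runs grow only geometrically, so the expected total cost is a constant multiple of the cost of the first run. $\square$

## 6. Application to Other Problems

The same algorithm solves planted systems of inequalities. In both corollaries, the densities are known to the algorithm.

**Corollary 6.1.** Let $c=A^\top\hat y+\hat s$, where $A$ and $\hat y$ are arbitrary and the $\hat s_j$ are independent with $\delta$-regular densities. A vector $y$ with $A^\top y<c$ can be found in an expected $O(\delta^{-5}\ln^{15}(n/\delta))$ iterations.

*Proof:* Let the rows of $F$ be a basis of $\ker A$. Then $Fc=F\hat s$, and Theorem 5.6 produces $s>0$ with $Fs=Fc$. Set $y=(AA^\top)^{-1}A(c-s)$. $\square$

Thus, when Todd's Model 1 is given an arbitrary matrix and regular planted vectors, a primal-dual interior starting point costs only polylogarithmically many iterations. For his degenerate model we obtain a termination procedure that needs only the optimal partition. By contrast, the guarantee for the projection in Anstreicher et al. (1999, Theorem 3.2) requires an iterate whose gap is small relative to the inverse of a submatrix of $A$.

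**Corollary 6.2.** Let $A$, $\hat y$, and a partition $(B,N)$ of the columns be arbitrary. Let $\hat x_N=0$ and $\hat s_B=0$, and let the components of $\hat x_B$ and $\hat s_N$ be independent with $\delta$-regular densities. Put $b=A\hat x$ and $c=A^\top\hat y+\hat s$. If the partition is given, an exact strictly complementary primal-dual solution of $\min\{c^\top x\mid Ax=b,\ x\ge0\}$ can be found in an expected $O(\delta^{-5}\ln^{15}(n/\delta))$ iterations.

*Proof:* Apply Theorem 5.6 to the two affine sets

$$\{x_B\mid A_Bx_B=b\},\qquad\{c_N-A_N^\top y\mid A_B^\top y=c_B\}.$$

They are computed by linear algebra, and they are translates of fixed subspaces by $\hat x_B$ and $\hat s_N$. (If either is a single point or the whole space, that problem is trivial.) Positive points in the two sets give feasible, strictly complementary solutions. $\square$

When $\hat y=0$, the partition is the zero pattern of $c$, so Corollary 6.2 solves the linear program outright. For general $\hat y$ we do not know how to find the partition equally fast. The conditional law is then a mixture over partitions, and need not be log-concave.

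The half-normal case also remains open. Theorem 5.6 stays polylogarithmic for chi densities of shape $1+1/\mathrm{polylog}(n)$. At shape one, however, the curvature $\delta/u^2$ disappears, and with it the lower bound in (2.2) on which Lemma 3.1 depends.

## Appendix

We first list the standard results that we use.

**Proposition A.1.**

(a) (Prékopa 1973.) Marginals of log-concave functions are log-concave.

(b) (Brascamp and Lieb 1976.) Suppose $\nabla^2\Phi\succ0$. Under a density proportional to $e^{-\Phi}$ on an open convex set, $\operatorname{Var}(g)\le E[\nabla g^\top(\nabla^2\Phi)^{-1}\nabla g]$. The same bound holds on an affine subspace, because restriction can only decrease this quadratic form.

(c) (Karlin, Proschan, and Barlow 1961.) A nonnegative variable $X$ with log-concave density and mean $\mu$ has $E[X^k]\le k!\,\mu^k$ for all positive integers $k$.

(d) (Bernstein; see Boucheron, Lugosi, and Massart 2013, Section 2.8.) The average of $M$ independent copies of such an $X$ differs from $\mu$ by more than $t\mu$ with probability at most $2\exp(-Mt^2/(4+2t))$.

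(e) (See Revuz and Yor 1999, Chapter IV.) A continuous martingale starting at zero, with total quadratic variation at most $v$, reaches absolute value $t$ with probability at most $2\exp(-t^2/2v)$.

(f) (See Ledoux 2001.) If $\Phi$ is $\lambda$-strongly convex on an affine space, then under the density proportional to $e^{-\Phi}$, a 1-Lipschitz function differs from its mean by more than $t$ with probability at most $2\exp(-\lambda t^2/2)$.

**Lemma A.2.** Let $X$ have mean $\mu$ and density $u^\delta e^{-V(u)}$ on $(0,\infty)$, where $V$ is finite and convex and $0<\delta\le1$. Then:

(a) $\operatorname{Var}(X)\le\mu^2$.

(b) Every conditional expectation of $X$, including $X$ itself, exceeds $2\ell\mu$ with probability at most $2e^{-\ell}$.

(c) $E[1/X]\le2/(\delta\mu)$.

*Proof:* Proposition A.1(c) gives (a), and also $E[\exp(X/2\mu)]\le2$. Part (b) follows by the inequalities of Jensen and Markov.

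For (c), note that $e^{-V}$ is bounded near zero. So the density vanishes at zero and $E[1/X]$ is finite. Integration by parts gives

$$1=E\big[(X-\mu)(V'(X)-\delta/X)\big]=E[(X-\mu)V'(X)]+\delta\big(\mu E[1/X]-1\big).$$

The first term on the right is nonnegative, because $V'$ is nondecreasing. Hence $\mu E[1/X]\le1+1/\delta$. $\square$

*Proof of Proposition 2.1:* Drop the index $j$ and fix $z$. Let $u$ have density proportional to $e^{-W}$, where $W(u)=\phi(u)+(u-z)^2/2\sigma^2$. Its mean is $\eta$. Let $v$ be its variance, and put $s=\eta^2+v=E[u^2]$. Differentiation gives

$$\sigma^2U'=z-\eta,\qquad \eta'=v/\sigma^2,\qquad \sigma^2U''=1-v/\sigma^2 .$$

By Proposition A.1(b), (2.1), and Jensen's inequality,

$$v\le E\Big[\frac{\sigma^2u^2}{\delta\sigma^2+u^2}\Big]\le\frac{\sigma^2s}{\delta\sigma^2+s}.$$

Thus $0<\eta'<1$, $s\le\eta^2+\sigma^2$, and $U''\ge\delta/(\delta\sigma^2+s)\ge\delta/(\eta^2+2\sigma^2)$.

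For the upper bound, put $S=uW'(u)-1$. By (2.1), $|\phi'(u)|=O(u+1/u)$. Integration by parts therefore gives $E[Sg]=E[ug']$ for $g=1$, $g=u$, and $g=S$. Hence $E[S]=0$, $E[S(u-\eta)]=\eta$, and

$$E[S^2]=1+E[u^2W'']\le1+\delta^{-1}(1+s)+s/\sigma^2 .$$

The Cauchy–Schwarz inequality gives $\eta^2\le vE[S^2]$. Using $s\le\eta^2+\sigma^2$ and $\sigma\le1$, we obtain

$$\sigma^2U''=1-\frac{v}{\sigma^2}\le\frac{\sigma^2}{v}-1\le\frac{\sigma^2}{\delta}\Big(1+\frac4{\eta^2}\Big).$$

Also $U''\le\sigma^{-2}$. Therefore

$$U''\le\frac1\delta+\min\Big\{\frac1{\sigma^2},\frac4{\delta\eta^2}\Big\}\le\frac1\delta+\frac{2}{\delta\sigma\eta}.\qquad\square$$
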